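# A short derivation of the optimal quarantine duration for infectious diseases, with a correction to the density ratio rule

Claude

*Autonomous unpublished manuscript*

**Summary.** An individualized quarantine rule should confine uninfected people as briefly as possible while letting few infected people escape. The main theorem of Wang and Wang (2021) asserts that thresholding a density ratio gives the unique optimal rule. We show that this assertion is false as stated, already for two risk groups with a gamma incubation period and escape probability 0.05. It becomes true when the peak of the density ratio is replaced by its largest running average in the hypothesis, and the proof then needs only one sign pattern and one identity. When some feature is continuous, the corrected hypothesis is also necessary, and we determine all optimal rules for every escape probability.

**Key words:** Counterexample; Incubation period; Lagrange multiplier; Probability constraint.

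## 1. Introduction

A long quarantine detects more infections, but most of its cost falls on people who are not infected. Farewell et al. (2005) chose a common duration from the distribution of the incubation period. Wang and Wang (2021) let the duration depend on observed features. Their rule releases a person when a certain density ratio falls below a threshold for the last time, and their Theorem 1 states that this rule is the unique optimum.

Problems of this form have a long history in resource allocation. De Guenin (1961) treated optimal search with concave detection functions. Everett (1963) showed that a global maximizer of the Lagrangian solves the corresponding constrained problem, which is the argument behind the lemma of Neyman and Pearson (1933). Zahl (1963) gave an optimality condition that is necessary and sufficient for integral problems but only sufficient for discrete ones. For S-shaped returns it is well known that some activities should receive nothing; see Bobtcheff et al. (2008) and Srivastava and Bullo (2014). The multiplier argument and the comparison with the zero allocation used below both come from this literature.

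In this paper we apply these two ideas to the quarantine problem. The distribution function of an incubation period with a positive mode is S-shaped, and the density ratio rule overlooks the option of releasing someone almost at once. As a result, **Theorem 1 of Wang and Wang is false as printed and cannot be proved at its stated strength.** We prove its assertion about the threshold in full. We prove its assertion about optimality under one further inequality, which cannot be weakened when some feature is continuous. These two proofs occupy Appendix A and use no calculus of variations, existence theorem or duality theorem.

We know of no earlier correction. The Web Appendix containing the original proof was not available to us, so we make no line-by-line comparison with it. Our counterexamples concern the statement itself.

## 2. Optimal quarantine rule

Let $X$ be a feature vector with support $\mathcal X$, let $I$ indicate infection, and let $Y>0$ be the incubation period of an infected person. Subscripts 0 and 1 denote conditioning on $I=0$ and $I=1$. A rule is a measurable map $t:\mathcal X\to[0,\infty)$, and rules that agree almost surely are identified. Its average quarantine duration and its escape probability are
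$$
\mathrm{AQD}(t)=\mathbb E_0\,t(X),\qquad \mathrm{EP}(t)=1-\mathbb P_1(Y\le t(X)).
$$
For a given $0<\epsilon<1$, the problem is
$$
\min_t\ \mathrm{AQD}(t)\quad\text{subject to}\quad \mathrm{EP}(t)\le\epsilon. \tag{1}
$$
Wang and Wang require positive durations. Every competing rule that we use to refute their statement is positive, so the refutation does not depend on allowing the value zero.

### 2.1 Derivation of the optimal solution

Write $X=(C,W)$, where $C$ takes finitely many values and $W\in\mathbb R^d$. The case $d=0$ is that of purely categorical features. Let $f_0(x)$ and $f_1(x)$ be the conditional densities of $X$ with respect to counting measure times Lebesgue measure. Let $f_1(y\mid x)$ and $F_1(y\mid x)$ be the density and distribution function of $Y$ given $X=x$ and $I=1$. We keep the two conditions of Wang and Wang.

**Condition 1.** For each $x$, the density $f_1(\cdot\mid x)$ is positive and continuous on $(0,\infty)$. For some $m_x\ge0$, it is strictly increasing on $(0,m_x)$ and strictly decreasing on $(m_x,\infty)$.

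**Condition 2.** Uniformly in $x$, the probability $\mathbb P(I=1\mid X=x)$ is bounded away from 0 and 1, and $\sup_y f_1(y\mid x)$ is bounded away from 0.

A monotone density on $(0,\infty)$ must decrease, and it corresponds to $m_x=0$. By Condition 2 and Bayes' formula, $r(x)=f_1(x)/f_0(x)$ is bounded away from 0 and $\infty$. In particular, the two laws of $X$ have the same null sets. Put
$$
g_x(y)=r(x)f_1(y\mid x),\qquad G_x(y)=r(x)F_1(y\mid x),
$$
so that $\mathrm{EP}(t)=1-\mathbb E_0\,G_X(t(X))$.

Two quantities govern the solution. They are the peak and the largest running average of the density ratio $g_x$:
$$
h(x)=\sup_{y>0}g_x(y),\qquad b(x)=\sup_{y>0}\frac{G_x(y)}{y}.
$$
We have $0<b\le h$, and $c^*=\inf_x h(x)$ is positive by Condition 2. For $0<c\le h(x)$, define
$$
t_c(x)=\sup\{y>0:g_x(y)\ge c\},\qquad \sup\emptyset=0.
$$
For $0<c\le c^*$, write $p(c)=\mathrm{EP}(t_c)$, and set $p(0)=0$. If $c^*=\infty$, these definitions give $t_\infty=0$ and $p(\infty)=1$.

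**Theorem 1.** *Suppose that Conditions 1 and 2 hold and that $\epsilon\le p(c^*)$.*

*(i) Exactly one $c_0\in(0,c^*]$ satisfies $p(c_0)=\epsilon$.*

*(ii) The rule $t_{c_0}$ is the unique solution of (1) if*
$$
b(X)\ge c_0\quad\text{almost surely.} \tag{2}
$$

*(iii) If $d\ge1$ and (2) fails, some positive rule has both a strictly smaller average duration and a strictly smaller escape probability than $t_{c_0}$.*

The statement of Wang and Wang consists of (i) and the conclusion of (ii), without hypothesis (2). Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B.

To see the idea, charge a price $c$ for each day of quarantine. Holding a person with feature $x$ for $y$ days then has net benefit $G_x(y)-cy$. The first days make a loss if symptoms are still unlikely. The days on which $g_x>c$ make a profit, and all days after $t_c(x)$ make a loss. The best duration is therefore $0$ or $t_c(x)$. Inequality (2) says that the profit covers the initial loss.

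**Remark 1.** Let $c^\dagger=\min\{c^*,\operatorname{ess\,inf}b(X)\}$. Since $p$ is strictly increasing, (2) is equivalent to $\epsilon\le p(c^\dagger)$. Thus the original theorem is correct once $c^*$ is replaced by $c^\dagger$. If all the incubation densities are decreasing, then $b=h$ and no change is needed. If the conditional medians of $Y$ are at most $M$, then $c^\dagger\ge\inf_x r(x)/(2M)>0$, so the original conclusion holds for all sufficiently small $\epsilon$. This covers every finite feature space.

**Remark 2.** The whole original range $\epsilon\le p(c^*)$ can be kept by forbidding release before the mode. If $\mathrm{AQD}(t_{c_0})<\infty$, then $t_{c_0}$ is the unique optimum among rules with $t(x)\ge m_x$, whether or not (2) holds. See the end of Appendix A.

### 2.2 The solution for an arbitrary escape probability

When (2) fails, the remedy is to exempt people for whom $b(x)$ is small. For $0<c<\infty$, call a rule $s$ *$c$-screened* if, for almost every $x$,
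$$
s(x)=t_c(x)\ \text{ when } b(x)>c,\qquad s(x)\in\{0,t_c(x)\}\ \text{ when } b(x)=c,\qquad s(x)=0\ \text{ when } b(x)<c.
$$

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that $d\ge1$. For every $0<\epsilon<1$, problem (1) has a solution. There is a finite $c_1>0$ such that the solutions are exactly the $c_1$-screened rules with escape probability $\epsilon$. In particular, the solution is unique if $\mathbb P(b(X)=c_1)=0$.*

The proof is in Appendix C. If durations must be positive, adding any $\eta>0$ to a solution gives a feasible rule within $\eta$ of the optimal value.

## 3. Counterexamples

Both examples satisfy every hypothesis of the original theorem.

**Example 1 (two risk groups).** Let $\mathcal X=\{1,2\}$, and let both groups have the gamma incubation density $ye^{-y}$. Then $1-F_1(y\mid x)=(1+y)e^{-y}$. Fix $T\ge1$ and any value of $\mathbb P(I=1)$ in $(0,1)$, and take
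$$
f_0=\Big(\frac15,\ \frac45\Big),\qquad f_1=\Big(\frac{\kappa e}{5},\ \frac{4\kappa e^T}{5T}\Big),\qquad \kappa=\frac{5T}{eT+4e^T}.
$$
Conditions 1 and 2 hold, and
$$
g_1(y)=\kappa ye^{1-y},\qquad g_2(y)=\kappa\,(y/T)\,e^{T-y}.
$$
Hence $c^*=\kappa$, $t_{c^*}=(1,T)$ and
$$
p(c^*)=\frac{6T+4}{eT+4e^T}.
$$
This equals $2/e$ at $T=1$ and tends to 0 as $T\to\infty$. Given any $\epsilon\in(0,2/e]$, for instance $\epsilon=0.05$, choose $T$ so that $p(c^*)=\epsilon$. The original theorem then says that $(1,T)$ is optimal.

Compare it with $t=(1/10,\ T+1/5)$. The average duration changes by
$$
-\frac15\cdot\frac9{10}+\frac45\cdot\frac15=-\frac1{50}.
$$
The probability of detection lost in group 1 is less than $G_1(1)/5=(e-2)\kappa/5$. The probability gained in group 2 is
$$
\frac{4\kappa}5\int_0^{1/5}\Big(1+\frac uT\Big)e^{-u}\,du>\frac{4\kappa}5\int_0^{1/5}(1-u)\,du=\frac{0.72\,\kappa}5 .
$$
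Since $e<2.72$, the rule $t$ is strictly better on both counts.

The failure is not confined to the endpoint $\epsilon=p(c^*)$. For every $\epsilon\in[\mathrm{EP}(t),p(c^*)]$, the rule $t$ remains feasible, while $t_{c_0}\ge t_{c^*}$.

**Example 2 (failure for every $\epsilon$).** Let $X$ be independent of $I$, with a positive density on $[2,\infty)$. Take the Weibull model
$$
F_1(y\mid x)=1-\exp\{-(y/x)^x\}.
$$
Here $r=1$ and $f_1(x\mid x)=1/e$, so Conditions 1 and 2 hold. Also $F_1(y\mid x)\le\min\{1,(y/x)^x\}\le y/x$, so $b(x)\le1/x$ and (2) fails for every $c_0>0$. By Theorem 1(iii), $t_{c_0}$ is not optimal for any $\epsilon\le p(c^*)$, however small.

The loss can be infinite. We have $t_c(x)\ge m_x=x(1-1/x)^{1/x}\ge x/2$. If $X$ has density $2/x^2$, every $t_c$ therefore has infinite average duration, whereas a large constant duration is feasible.

## 4. Application to the COVID-19 incubation model

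Inequality (2) can be checked from the durations and the incubation model alone. If $t=t_{c_0}(x)>0$, then $c_0=g_x(t)$, and Lemma 1 in Appendix A gives
$$
b(x)\ge c_0\iff F_1(t\mid x)\ge t\,f_1(t\mid x). \tag{3}
$$
For a Weibull law with shape $\alpha$ and scale $\lambda$, this reads $(e^u-1)/u\ge\alpha$, where $u=(t/\lambda)^\alpha$. The left side increases with $u$, so (3) is a lower bound on $t$.

Wang and Wang report the estimates $\alpha=1.57$ and $\lambda=9.09-0.11a+0.0015a^2$ at age $a$. With these rounded values the bound is approximately $t\ge0.897\lambda$, which lies between 6.3 and 8.9 days for ages 11 to 80. Under the fitted model, a density ratio rule whose durations are all at least 9 days is therefore optimal. One that gives some group a duration of at most 6 days violates (2).

This check matters for travellers from low risk countries, whose durations Wang and Wang describe as very short. We have not reanalyzed their data.

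## 5. Discussion

The equation $g_x(t)=c$ is a first order condition. Global optimality also requires a comparison with immediate release, and (2) is that comparison.

For purely categorical features, (2) is sufficient but need not be necessary. With a single category, for example, $t_{c_0}$ is the $1-\epsilon$ quantile of $Y$ and is always optimal. We do not characterize the best deterministic rule when $d=0$ and (2) fails. If randomization is acceptable, one can append an independent uniform variable to $X$, after which Theorem 1(iii) and Theorem 2 apply. Estimation of the screened rule needs separate study, because the rule can jump where $b(x)=c_1$.

## Appendix A. Proof of Theorem 1(i) and (ii)

Inside expectations we write $t$ for $t(X)$. The functions $h$ and $b$ are measurable, being suprema over rational $y$. The same holds for $t_c$ on $\{h>c\}$, and on $\{h=c\}$ it is the limit of $t_{c'}$ as $c'\uparrow c$.

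**Proof of (i).** By Condition 1 and integrability, $g_x$ is a continuous decreasing bijection from $(m_x,\infty)$ onto $(0,h(x))$. Its inverse is $c\mapsto t_c(x)$, and $t_{h(x)}(x)=m_x$. So $t_c(x)$ is continuous and strictly decreasing in $c\in(0,h(x)]$, and it tends to $\infty$ as $c\downarrow0$.

Since $F_1(\cdot\mid x)$ is strictly increasing, so is $p(c)=1-\mathbb E_1F_1(t_c\mid X)$. By bounded convergence, $p$ is continuous and $p(0+)=0$. The intermediate value theorem gives a unique $c_0$, which is finite because $\epsilon<1$. ∎

**Lemma 1.** *Let $0<c<\infty$ and $L_x(y)=G_x(y)-cy$. The set of maximizers of $L_x$ on $[0,\infty)$ is $\{t_c(x)\}$ if $c<b(x)$, is $\{0,t_c(x)\}$ if $c=b(x)$, and is $\{0\}$ if $c>b(x)$.*

*Proof.* Note that $L_x(0)=0$. If $c>b(x)$, then $L_x<0$ on $(0,\infty)$.

Let $c\le b(x)$. By Condition 1, there is $a\in[0,t_c(x)]$ such that $L_x'=g_x-c$ is negative on $(0,a)$, positive on $(a,t_c(x))$ and negative on $(t_c(x),\infty)$. So the maximum is attained, and only at $0$ or $t_c(x)$. If $c<b(x)$, then $L_x$ takes a positive value, which excludes 0. If $c=b(x)$, then $L_x\le0$, and letting $c'\uparrow c$ in $G_x(t_{c'}(x))>c't_{c'}(x)$ gives $L_x(t_c(x))=0$. ∎

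**Proof of (ii).** Put $c=c_0$ and $s=t_c$. By (2) and Lemma 1, $s(X)$ maximizes $L_X$ almost surely. In particular $L_X(s)\ge0$, so $\mathrm{AQD}(s)\le\mathbb E_0G_X(s)/c\le1/c$.

Let $t$ be any feasible rule with $\mathrm{AQD}(t)\le\mathrm{AQD}(s)$. Since $\mathrm{EP}(s)=\epsilon$,
$$
\mathbb E_0\big[L_X(s)-L_X(t)\big]=\{\mathrm{EP}(t)-\epsilon\}+c\,\{\mathrm{AQD}(t)-\mathrm{AQD}(s)\}. \tag{4}
$$
The integrand on the left is nonnegative, and both terms on the right are nonpositive. Hence both terms vanish and $t(X)$ also maximizes $L_X$ almost surely. By Lemma 1, $t(X)\in\{0,s(X)\}$, so $t\le s$. The two rules have the same finite mean, and therefore $t=s$ almost surely. ∎

For Remark 2, the sign of $L_x'$ shows that $t_{c_0}(x)$ is the only maximizer of $L_x$ on $[m_x,\infty)$. Applying (4) to rules with $t(x)\ge m_x$ gives the claim.

## Appendix B. Proof of Theorem 1(iii)

Put $c=c_0$ and $s=t_c$. If $\mathrm{AQD}(s)=\infty$, a large constant rule is better on both counts, so assume $\mathrm{AQD}(s)<\infty$. We lengthen every quarantine slightly and pay for this by releasing a small set of people early.

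Since (2) fails, there is $k>1$ such that $B=\{x:b(x)\le c/k^2\}$ has positive probability. If $m_x=0$, then $b(x)=h(x)\ge c$. Hence $s(x)\ge m_x>0$ on $B$.

For every $x$, the right derivative of $G_x$ at $s(x)$ equals $c$. Fatou's lemma gives
$$
\liminf_{\delta\downarrow0}\ \delta^{-1}\,\mathbb E_0\big[G_X(s+\delta)-G_X(s)\big]\ge c .
$$
We can therefore fix $\delta>0$ such that
$$
\mathrm{EP}(s+\delta)<\epsilon-c\delta/k\qquad\text{and}\qquad k\delta<\mathbb E_0[s1_B].
$$
The first coordinate $W_1$ of $W$ has no atoms, so $w\mapsto\mathbb E_0[(s+\delta)1_B1\{W_1\le w\}]$ is continuous. It runs from 0 to a value above $k\delta$. Thus some measurable $A\subset B$ satisfies $\mathbb E_0[(s+\delta)1_A]=k\delta$.

Define the positive rule $t$ to be $(k-1)\delta/2$ on $A$ and $s+\delta$ elsewhere. Then
$$
\mathrm{AQD}(t)\le\mathrm{AQD}(s)+\delta-k\delta+(k-1)\delta/2<\mathrm{AQD}(s).
$$
Since $G_x(y)\le cy/k^2$ for $x\in A$,
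$$
\mathrm{EP}(t)\le\mathrm{EP}(s+\delta)+\mathbb E_0\big[G_X(s+\delta)1_A\big]<\epsilon-\frac{c\delta}{k}+\frac{c}{k^2}\,k\delta=\epsilon. \qquad ∎
$$

## Appendix C. Proof of Theorem 2

Let $u_c$ equal $t_c$ on $\{b>c\}$ and 0 elsewhere. Let $v_c$ equal $t_c$ on $\{b\ge c\}$ and 0 elsewhere. For each $x$, the map $c\mapsto u_c(x)$ is nonincreasing and right continuous, with left limit $v_c(x)$. It tends to $\infty$ as $c\downarrow0$, because $b(x)>0$. It tends to 0 as $c\to\infty$, because Lemma 1 gives $c\,u_c(x)\le G_x(u_c(x))\le r(x)$.

By bounded convergence, $c_1=\inf\{c>0:\mathrm{EP}(u_c)\ge\epsilon\}$ is positive and finite, and
$$
\mathrm{EP}(v_{c_1})\le\epsilon\le\mathrm{EP}(u_{c_1}).
$$
Consider the rule equal to $v_{c_1}$ on $\{W_1\le w\}$ and to $u_{c_1}$ elsewhere. It is $c_1$-screened. Its escape probability is continuous in $w\in[-\infty,\infty]$, and so equals $\epsilon$ for some $w$.

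Now let $s$ be any $c_1$-screened rule with $\mathrm{EP}(s)=\epsilon$, and take $c=c_1$. By Lemma 1, being $c_1$-screened is the same as maximizing $L_X$ almost surely. As in Appendix A, $\mathrm{AQD}(s)$ is finite and (4) applies. It shows that every feasible $t$ with $\mathrm{AQD}(t)\le\mathrm{AQD}(s)$ is $c_1$-screened and satisfies $\mathrm{EP}(t)=\epsilon$ and $\mathrm{AQD}(t)=\mathrm{AQD}(s)$. Hence $s$ is optimal, and every optimal rule has the stated form. ∎
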